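# Online Distributed Mirror Descent Without Separate Convexity: The Optimal Dimension Dependence on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online distributed mirror descent alternates between averaging the agents' decisions and taking a mirror step. Its analyses, including the zeroth-order one of Qin and Lu, assume that the Bregman divergence is convex in its second argument. We ask what this assumption costs and what can be achieved without it. On the unit $\ell_p$ ball of $\mathbb R^m$, $1<p\le 2$, where centralized mirror descent has dimension-free regret, we answer both questions for long horizons. The assumption forces the mirror map to be nearly quadratic, and the best regret then grows with the dimension as $m^{1/p-1/2}$. Over all mirror maps, the best dependence is $m^{(p-1)(1/p-1/2)}$. An explicit map attains this rate with high probability over time-varying digraphs, using zeroth-order feedback with non-zero-mean noise. The matching lower bound holds for two fully connected agents with exact gradients. Finally, an example shows that the usual $p$-norm maps suffer linear regret.

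## I. Introduction

Mirror descent is used because its mirror map can be fitted to the constraint set. For a single learner, some mirror map is nearly optimal in a very general class of online problems [1]. On an $\ell_p$ ball with gradients bounded in the dual norm, $\frac12\|x\|_p^2$ gives a regret independent of the dimension.

In the standard distributed version, each agent averages its neighbors' decisions before its mirror step. Shahrampour and Jadbabaie [2] bounded its dynamic regret, and Yuan *et al.* [3] treated composite objectives. Qin and Lu [4] added a kernel estimator and clipping to handle zeroth-order feedback with non-zero-mean noise. These works, and the recent account [5, Theorem 3.4], assume that the Bregman divergence is convex in its second argument. This property, called *separate convexity* [6], is part of Assumption 5 in [4]. It lets Jensen's inequality dispose of the averaging step.

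Other algorithms avoid the issue by averaging dual variables [7], [8]. Averaging decisions is known to destroy sparsity [9], and a different regularity condition on the mirror map is proposed in [10]. The arXiv version of [3] states that $\frac12\|x\|_p^2$ is separately convex and infers a dimension-free bound. Section IV shows that this bound fails on the $\ell_p$ ball for $p<2$. We know of no earlier work that determines the best regret of the algorithm over all mirror maps.

We determine it on $\ell_p$ balls. For a long horizon $T$, the best coefficient of $\sqrt T$ is as follows, up to factors depending only on $p$.

| Method | Best dependence on $m$ |
|---|---|
| Centralized mirror descent (known) | $1$ |
| Distributed, separately convex maps | $m^{1/p-1/2}$ |
| Distributed, all mirror maps | $m^{(p-1)(1/p-1/2)}$ |

Thus our mirror map is polynomially better than every map admitted by [2]–[5]. At the same time, the universality established in [1] fails once two agents average their decisions.

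Several ingredients are borrowed. The kernel estimator goes back to [11], and our treatment of clipping is standard [12]. Our mirror map is flattened near zero in the spirit of the hypentropy [13]. Driving mirror descent around a loop to prove lower bounds is also done in [14]. Lemma 7 uses a stability argument of Hyers–Ulam type [15] and a finite-dimensional form of the Krein–Lax principle for symmetrizable operators [16].

***Notations.*** Fix $1<p\le2$ and $q=p/(p-1)$. Write $\|\cdot\|=\|\cdot\|_p$ and $\|\cdot\|_*=\|\cdot\|_q$, and set

$$L=m^{2/p-1},\qquad \Gamma=L^{p-1},\qquad\text{so that } 1\le\Gamma\le L\le m.$$

The coordinate vectors are $e_l$. Absolute values, powers, products and inequalities of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants.

## II. Problem Formulation

### A. Graph theory

Agents $1,\dots,n$ communicate over a deterministic sequence of digraphs with weight matrices $A(t)=(a_{ij}(t))$.

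**Assumption 1.** Each $A(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least a fixed $a_0>0$. The union of the graphs over each successive block of $U$ rounds is strongly connected.

For $t\ge s$, put $c_{ij}(t,s)=\big|[A(t)\cdots A(s+1)]_{ij}-1/n\big|$, where an empty product is the identity.

**Lemma 1** ([17])**.** Under Assumption 1, $c_{ij}(t,s)\le C_0\lambda_0^{t-s}$, where $C_0$ and $\lambda_0<1$ depend only on $n,a_0,U$.

The row and column sums of $(c_{ij})$ are also at most 2. Hence we can fix a mixing time $\tau\ge1$ such that

$$\sum_j c_{ij}(t,s)\le4e^{-(t-s)/\tau},\qquad \sum_i c_{ij}(t,s)\le4e^{-(t-s)/\tau}.\tag{1}$$

### B. Distributed optimization

Let $\Omega=\{x\in\mathbb R^m:\|x\|\le1\}$. Agent $i$ chooses $x_i(t)\in\Omega$ and then receives feedback on $f_i^t$. The functions are fixed in advance, and $f^t=\frac1n\sum_i f_i^t$.

**Assumption 2.** Each $f_i^t$ is convex and differentiable on $\mathbb R^m$, with $\|\nabla f_i^t\|_*\le G$ on $\Omega$. For $x\in\Omega$, the function $h\mapsto f_i^t(x+he_l)$ on $[-1,1]$ has an $L_0$-Lipschitz derivative. For a fixed $\epsilon\ge2$, it differs by at most $H|h|^\epsilon$ from the sum of its Taylor terms at $0$ of degree less than $\epsilon$.

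For a deterministic sequence $u_t\in\Omega$ with $\sum_{t<T}\|u_{t+1}-u_t\|\le\Xi$, the dynamic regret is

$$\mathcal R_i(T)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(u_t)\big).$$

The regret in [4] is the case where $u_t$ minimizes $f^t$.

### C. Algorithm design

We use the estimator of [4]. For $0<\gamma\le1$, $x=x_i(t)$ and $r=r_i(t)$, it is

$$[\hat g_i(t)]_l=\Big(\frac{f_i^t(x+\gamma re_l)-f_i^t(x-\gamma re_l)}{2\gamma}+[\xi_i(t)]_l\Big)K(r).\tag{2}$$

Here $r\in[-1,1]$ is random, $\mathbb E[rK(r)]=1$, and $\mathbb E[r^kK(r)]=0$ for all integers $0\le k<\epsilon$ with $k\neq1$. The constants $\kappa=\mathbb E[K(r)^2]\ge1$ and $\kappa_\epsilon=\mathbb E[|r|^\epsilon|K(r)|]$ are finite. Let $\mathcal F_t$ be the history before round $t$.

**Assumption 3.** $r_i(t)$ is independent of $(\mathcal F_t,\xi_i(t))$, and $\mathbb E[\|\xi_i(t)\|_*^2\mid\mathcal F_t]\le\sigma^2$. The noise need not be centered.

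A *mirror map* is any continuously differentiable, strictly convex $\phi$ on $\Omega$. Write $\theta=\nabla\phi$ and

$$D(x,y)=\phi(x)-\phi(y)-\langle\theta(y),x-y\rangle,\qquad P(y,g)=\arg\min_{x\in\Omega}\{\langle g,x\rangle+D(x,y)\}.$$

We call $\phi$ *separately convex* if $D(x,\cdot)$ is convex for every $x\in\Omega$.

> **Algorithm 1** (the algorithm of [4], with constant parameters). Start from $x_i(1)=0$. In round $t$, agent $i$ computes (2) and sets
>
> $$\tilde g_i(t)=\min\Big\{1,\frac{\alpha}{\|\hat g_i(t)\|_*}\Big\}\hat g_i(t),\qquad y_i(t)=\sum_j a_{ij}(t)x_j(t),\qquad x_i(t+1)=P\big(y_i(t),\beta\tilde g_i(t)\big).$$

We propose the mirror map

$$\phi(x)=\sum_{l=1}^m\int_0^{x_l}\vartheta(s)\,ds,\qquad \vartheta(0)=0,\qquad\vartheta'(s)=(L^{-1}+|s|)^{p-2}.\tag{3}$$

The lower bounds concern the simplest instance of the algorithm.

**Definition 1.** Take $n=2$, $a_{ij}(t)=1/2$, linear losses with gradients of dual norm at most 1, and exact gradients in place of $\tilde g_i(t)$. Let $\mathcal R^*(\phi,\beta)$ be the supremum of $\max_i\mathcal R_i(T)$ over these losses and all comparators of path length at most $\Xi$.

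For linear losses, (2) returns exact gradients when $\xi=0$, $r$ is a random sign and $K(r)=r$.

## III. Main Results

Put $V=\sqrt\kappa\,(G+\sigma+m^{1/q}L_0\gamma)$ and $B_\gamma=m^{1/q}\kappa_\epsilon H\gamma^{\epsilon-1}$.

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Run Algorithm 1 with the map (3) and

$$\Lambda=\frac{1+\Xi}{p-1}+\ln\frac3\delta,\qquad\beta=\frac1{\tau V}\sqrt{\frac{\Lambda}{\Gamma T}},\qquad\alpha=\frac1{1000\,\tau\Gamma\beta}.$$

Then, for each $i$, with probability at least $1-\delta$,

$$\mathcal R_i(T)\le C\tau V\sqrt{\Gamma T\Lambda}+2B_\gamma T.$$

**Theorem 2.** For every mirror map $\phi$ and every $\beta>0$, both of which may depend on $m,p,T,\Xi$,

$$\mathcal R^*(\phi,\beta)\ge c\min\Big\{T/m^2,\ \sqrt{\Gamma T(1+\Xi)}\Big\}.$$

If $\phi$ is separately convex, then

$$\mathcal R^*(\phi,\beta)\ge c\min\Big\{T,\ \sqrt{LT(1+\Xi)}\Big\}.$$

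**Corollary 1.** If $T\ge m^5(1+\Xi)$, then, up to factors depending only on $p$,

$$\inf_{\phi,\,\beta}\mathcal R^*\asymp m^{(p-1)(\frac1p-\frac12)}\sqrt{T(1+\Xi)},\qquad \inf_{\phi\text{ separately convex},\,\beta}\mathcal R^*\asymp m^{\frac1p-\frac12}\sqrt{T(1+\Xi)}.$$

The first exponent vanishes as $p\to1$ and at $p=2$. Its maximum is $3/2-\sqrt2$, attained at $p=\sqrt2$. For $p=1+1/\ln m$, the map (3) pays a factor $O(\sqrt{\ln m})$, whereas every separately convex map pays $\Omega(\sqrt m)$. The noise in (2) does not grow as $\gamma\to0$, so the term $B_\gamma T$ can be made negligible.

We first record two facts valid for every mirror map. The point $x\in\Omega$ equals $P(y,g)$ exactly when

$$\theta(x)=\theta(y)-g-\nu\quad\text{for some }\nu\text{ with }\langle\nu,x\rangle=\|\nu\|_*.\tag{4}$$

In particular, $\nu=0$ if $\|x\|<1$. The three-point identity then gives, for $w\in\Omega$,

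$$D(w,x)\le D(w,y)-D(x,y)+\langle g,w-x\rangle-(1-\|w\|)\|\nu\|_*.\tag{5}$$

Lemmas 2–4 prepare the upper bound and use the setting of Theorem 1.

**Lemma 2.** We have $\mathbb E[\|\tilde g_i(t)\|_*^2\mid\mathcal F_t]\le V^2$ and

$$\big\|\mathbb E[\tilde g_i(t)\mid\mathcal F_t]-\nabla f_i^t(x_i(t))\big\|_*\le B_\gamma+V^2/\alpha.$$

*Proof.* The difference quotient in (2) is within $L_0\gamma$ of $r\,\partial_lf_i^t(x)$. Independence therefore gives $\mathbb E[\|\hat g\|_*^2\mid\mathcal F_t]\le V^2$. In expectation, the kernel removes the noise and all Taylor terms except the linear one. The remainder is at most $\kappa_\epsilon H\gamma^{\epsilon-1}$ per coordinate. Finally, $\|\tilde g\|_*\le\|\hat g\|_*$ and $\|\tilde g-\hat g\|_*\le\|\hat g\|_*^2/\alpha$. ∎

Next, we measure one mirror step in a weighted norm. The main task is to control the normal vector in (4).

**Lemma 3.** The map (3) is $1/(2\Gamma)$-strongly convex on $\Omega$, and $\|\theta\|_*\le1/(p-1)$ there. Let $b=\|g\|_*\le1/(16\Gamma)$, $x=P(y,g)$, $z=x-y$ and $v=L^{-1}+|x|$. Then

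$$\|z\|\le2\Gamma b,\qquad |z|\le6\Gamma b\,v,\qquad\|v^{(p-3)/2}z\|_{2q}\le6\sqrt\Gamma\,b.$$

*Proof.* For any $x\in\Omega$ we have $\|v\|\le1+m^{1/p}/L\le2m^{1/q}$. Hölder's inequality gives, for every $g$,

$$\sum_lv_l^{2-p}g_l^2\le\|v\|^{2-p}\|g\|_*^2\le2\Gamma\|g\|_*^2.\tag{6}$$

The Hessian of $\phi$ is $\operatorname{diag}(v^{p-2})$, so (6) gives the strong convexity by duality. With (4), this yields $\|z\|\le2\Gamma b$. The bound on $\theta$ follows from $|\vartheta(s)|\le|s|^{p-1}/(p-1)$.

Within distance $v_l/2$ of $x_l$, the derivative $\vartheta'$ lies between $\frac23v_l^{p-2}$ and $2v_l^{p-2}$. Hence

$$|\zeta|\le v_l^{p-1}/4\ \Longrightarrow\ \vartheta^{-1}(\vartheta(x_l)+\zeta)-x_l=\omega_lv_l^{2-p}\zeta\ \text{ for some }\omega_l\in[\tfrac12,\tfrac32].\tag{7}$$

Assume $b>0$, and put $\hat x=\operatorname{sign}(x)|x|^{p-1}$. In (4), $\nu=\lambda\hat x$ with $\lambda\ge0$. We claim that $\lambda\le\lambda_1:=3b\sqrt\Gamma$. Since $v^{p-1}\ge1/\Gamma$,

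$$|g|+\lambda_1|\hat x|\le4\Gamma b\,v^{p-1}\le v^{p-1}/4.\tag{8}$$

Suppose $\lambda>0$, so that $\|x\|=1$. The function

$$\Psi(\mu)=\big\langle\hat x,\ \vartheta^{-1}(\theta(x)+g+\mu\hat x)-x\big\rangle$$

is increasing, and $\Psi(\lambda)=\langle\hat x,y-x\rangle\le0$. Apply (7) at $\mu=\lambda_1$, and put $S=\sum_l\omega_lv_l^{2-p}\hat x_l^2$. Then $S\ge\frac12\sum_l|x_l|^p=\frac12$. By Cauchy–Schwarz and (6),

$$\Psi(\lambda_1)\ge\lambda_1S-b\sqrt{3\Gamma S}>0.$$

This proves the claim.

Now (7) gives $|z|\le\frac32v^{2-p}(|g|+\lambda_1|\hat x|)$, and (8) gives the second bound. Moreover,

$$v^{(p-3)/2}|z|\le\tfrac32\big(\sqrt\Gamma\,|g|+\lambda_1|x|^{(p-1)/2}\big).$$

The third bound follows because $\|g\|_{2q}\le b$ and $\big\||x|^{(p-1)/2}\big\|_{2q}\le1$. ∎

The next lemma takes the place of separate convexity. Put $b_j(t)=\beta\|\tilde g_j(t)\|_*$, $z_j(t)=x_j(t+1)-y_j(t)$ and $\bar x(t)=\frac1n\sum_jx_j(t)$. Unrolling the recursion gives

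$$|x_i(t+1)-\bar x(t+1)|\le\sum_{s\le t}\sum_jc_{ij}(t,s)|z_j(s)|.\tag{9}$$

**Lemma 4.** For all $u_1,\dots,u_T\in\Omega$,

$$\sum_{t,i}\big[D(u_t,y_i(t))-D(u_t,x_i(t))\big]\le C\Gamma\tau^2\sum_{t,i}b_i(t)^2.$$

*Proof.* Let $\eta=1/(1000\tau)$, so that $\Gamma b_j(t)\le\eta$. Write $v_j(t)=L^{-1}+|x_j(t)|$ and $\bar v(t)=L^{-1}+|\bar x(t)|$. We show by induction that

$$|x_i(t)-\bar x(t)|\le\bar v(t)/2\quad\text{for all }i.\tag{10}$$

This holds at $t=1$. Suppose it holds up to time $t$, and let $s\le t$. Then $L^{-1}+|y_j(s)|\le\frac32\bar v(s)$, and $|z_j(s)|\le6\eta v_j(s+1)$ by Lemma 3. Hence $v_j(s+1)\le2\bar v(s)$ and

$$\bar v(s+1)\ge(1-12\eta)\bar v(s)\ge e^{-1/(2\tau)}\bar v(s).$$

It follows that

$$v_j(s+1)\le4e^{(t-s)/(2\tau)}\bar v(t+1).\tag{11}$$

By (1), (9) and $\sum_{k\ge0}e^{-k/(2\tau)}\le3\tau$, the disagreement at time $t+1$ is at most $288\eta\tau\,\bar v(t+1)$. This proves (10).

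Define $E_i(t)=\|\bar v(t)^{(p-3)/2}(x_i(t)-\bar x(t))\|_{2q}$. Lemma 3, (9) and (11) give

$$E_i(t+1)\le24\sqrt\Gamma\sum_{s\le t}\sum_jc_{ij}(t,s)e^{(t-s)/(2\tau)}b_j(s).$$

The coefficients inside the sum form a matrix indexed by $(i,t)$ and $(j,s)$ whose row and column sums are at most $12\tau$. Its operator norm is therefore at most $12\tau$, and

$$\sum_{t,i}E_i(t)^2\le C\Gamma\tau^2\sum_{t,i}b_i(t)^2.\tag{12}$$

Fix $t$ and write $u=u_t$. As a function of the $l$-th coordinate $s$, the $l$-th summand of $D(u,\cdot)$ has the Lipschitz derivative $\vartheta'(s)(s-u_l)$. Almost everywhere, its second derivative is

$$\vartheta'(s)+s\vartheta''(s)-u_l\vartheta''(s)\ge-|u_l|(L^{-1}+|s|)^{p-3}.$$

Adding $2|u_l|\bar v_l^{p-3}(s-\bar x_l)^2$ therefore makes this summand convex on $|s-\bar x_l|\le\bar v_l/2$. By (10), Jensen's inequality and double stochasticity,

$$\sum_i\big[D(u,y_i)-D(u,x_i)\big]\le2\sum_{i,l}|u_l|\bar v_l^{p-3}[x_i-\bar x]_l^2\le2\sum_iE_i(t)^2.$$

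The last step is Hölder's inequality. Summing over $t$ and using (12) finishes the proof. ∎

We turn to the lower bound, with $\phi$ arbitrary. Replace $\phi$ by $100\phi/\beta$ and multiply all losses by 100. We may then take $\beta=1$ and gradients of dual norm at most 100, and the worst-case regret becomes $R=100\,\mathcal R^*\ge1$.

Call $y(t)=\frac12(x_1(t)+x_2(t))$ the *state*. By linearity, its regret is also at most $R$. A gradient $g$ common to both agents moves the state from $y$ to $P(y,g)$. The algorithm is deterministic, so losses chosen in response to the state can be fixed in advance. Put

$$d(x,y)=\|\theta(x)-\theta(y)\|_*,\qquad\rho=1200R/T.$$

**Lemma 5.**

(i) Suppose the state is $w$, with $\|w\|\le1/8$, and let $z\ne w$ satisfy $\|z\|\le3/4$. Some fixed common gradient causes regret at least $1/4$, against a fixed comparator, in each of the next $\lceil D(z,w)/3\rceil$ rounds.

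(ii) If $\|y\|\le1/2$, common gradients of dual norm at most 1 can move any state $x$ to $y$ within $1+d(x,y)+2D(y,x)$ rounds.

*Proof.* (i) Take $g=(\theta(w)-\theta(z))/d(z,w)$, and let $x^k$ be the state after $k$ steps. Summing (5) shows that the dual norms of the first $k$ normal vectors total at most $9k/7$. Thus $d(x^k,w)\le16k/7$ and

$$D(x^k,w)\le d(x^k,w)\|x^k-w\|\le3k.$$

If $3k<D(z,w)$, convexity of $D(\cdot,w)$ gives $\langle g,x^k\rangle>\langle g,z\rangle\ge-3/4$. The minimum of $\langle g,\cdot\rangle$ on $\Omega$ is $-1$.

(ii) If $d=d(x,y)\le1$, the gradient $\theta(x)-\theta(y)$ finishes in one round. Otherwise use $g=(\theta(x)-\theta(y))/d$. By (4), the new state $x'$ satisfies

$$\theta(x')-\theta(y)+\nu=(d-1)g.$$

Hence $d(x',y)\le d-1+\|\nu\|_*$. Pairing the same identity with $x'-y$ gives $\langle g,x'-y\rangle\ge0$. By (5), $D(y,x')\le D(y,x)-\|\nu\|_*/2$. So $d(\cdot,y)+2D(y,\cdot)$ decreases by at least 1. ∎

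Small regret forces $\theta$ to be almost affine at the scale of one step.

**Lemma 6.** Suppose $\rho\le1/2$ and $\|y\|\le1/2$.

(a) $D(x,y)\ge20\|x-y\|-\rho$ for all $x\in\Omega$.

(b) If $\|g\|_*\le10$, a unique $x\in\Omega$ satisfies $\theta(x)=\theta(y)+g$. It is continuous in $g$, and $\|x-y\|\le\rho$.

(c) If $y\pm h\in\Omega$ and $d(y\pm h,y)\le100$, then $\|\theta(y+h)+\theta(y-h)-2\theta(y)\|_*\le\rho$.

*Proof.* Since $R<T/4$, Lemma 5(i) with $w=0$ gives $D(z,0)\le12R$ for $\|z\|\le3/4$. The function $D(\cdot,0)$ is convex and nonnegative, so its gradient at $y$ has dual norm $d(y,0)\le48R$. By Lemma 5(ii), the state can be moved from $0$ to $y$ within $73R$ rounds, each with regret at least $-2$. At least $T/2$ rounds remain. The regret in them against any fixed comparator is at most $147R$.

(a) Let $\|g\|_*\le20$ and $x'=P(y,g)$. Monotonicity of $\theta$ gives

$$0\le\langle g+\nu,y-x'\rangle\le2\|g\|_*-\|\nu\|_*/2,$$

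so $\|g+\nu\|_*\le100$. Alternating the common gradients $g$ and $-g-\nu$ makes the state alternate between $y$ and $x'$. Against the comparator $x'$, this gives $(T/4)\langle g,y-x'\rangle\le147R$. By the definition of $x'$, every $x\in\Omega$ satisfies

$$\langle g,y-x\rangle-D(x,y)\le\langle g,y-x'\rangle\le\rho.$$

Maximize over $g$.

(b) The point $x=P(y,-g)$ satisfies $D(x,y)\le10\|x-y\|$. By (a), $\|x-y\|\le\rho/10$, so $x$ is interior and $\nu=0$. Uniqueness and continuity hold because $\theta$ is a continuous injection on a compact set.

(c) Give the two agents the constant gradients $\theta(y)-\theta(y\pm h)$, with mean $\bar g$. They move to $y\pm h$, so the state stays at $y$. Each round has regret at least $\|\bar g\|_*/2$ against the minimizer of $\langle\bar g,\cdot\rangle$. Thus $\|2\bar g\|_*\le1176R/T\le\rho$. ∎

The main step shows that these local properties force large divergences.

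**Lemma 7.** Suppose $\rho\le1/(100m^2)$. For every $w$ with $\|w\|\le1/8$, there is a $z$ with $\|z\|\le3/8$ and $D(z,w)\ge\Gamma/(1280\rho)$.

*Proof.* Let $\Omega'=\{x:\|x\|\le0.45\}$.

*Step 1: segments.* If $x,x'\in\Omega'$ and $d(x,x')\le10$, then

$$\big\|\theta(x)+\theta(x')-2\theta\big(\tfrac{x+x'}2\big)\big\|_*\le\rho.\tag{13}$$

To see this, use (b) to define $x_t$ by $\theta(x_t)=(1-t)\theta(x)+t\theta(x')$. The left side of (13) for the pair $(x,x_t)$ is continuous in $t$ and vanishes at $0$. Whenever it is at most 1, part (c) applies and bounds it by $\rho<1$. So it never exceeds $\rho$.

If moreover $d(x,x')\le9$, then for $t\in[0,1]$,

$$\|F(t)\|_*\le\rho,\qquad F(t):=\theta((1-t)x+tx')-(1-t)\theta(x)-t\theta(x').\tag{14}$$

Indeed, if $t\le1/2$ and (14) holds at $2t$, then (13) gives $\|2F(t)-F(2t)\|_*\le\rho$, so (14) holds at $t$. The case $t\ge1/2$ is symmetric. Induction covers dyadic $t$, and continuity covers the rest.

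*Step 2: a convex neighborhood.* Fix $y$ with $\|y\|\le3/8$, and put

$$\Delta_0(h)=\theta(y+h)-\theta(y),\qquad\mathcal B=\operatorname{conv}\{h:y+h\in\Omega,\ \|\Delta_0(h)\|_*\le2\}.$$

The set $\mathcal B$ is a convex body with $0$ in its interior. By (b), $\|h\|\le\rho$ on $\mathcal B$. By continuity, $\|\Delta_0\|_*\ge2$ on $\partial\mathcal B$. Carathéodory's theorem and $m$ applications of (14) give $\|\Delta_0\|_*\le2+m\rho\le2.01$ on $\mathcal B$.

*Step 3: transport.* Fix $e=\pm e_j$, and let $s=\lfloor1/(40\rho)\rfloor\ge1/(80\rho)$. Repeated use of (b) gives a continuous path $z_t$, $0\le t\le s$, with

$$\theta(z_t)=\theta(y)+te,\qquad\|z_t-y\|\le1/40.$$

Thus $z_t+\mathcal B\subset\Omega'$. Put $\Delta_t(h)=\theta(z_t+h)-\theta(z_t)$. We claim that, for integers $0\le k\le s$,

$$\|\Delta_k(h)-\Delta_0(h)\|_*\le2k\rho\le0.05\qquad(h\in\mathcal B).\tag{15}$$

Assume this for some $k<s$, and let $t\in[k,k+1]$. The pairs $(z_k,z_t+h)$ and $(z_t,z_k+h)$ have the same midpoint. Whenever $\|\Delta_t(h)-\Delta_k(h)\|_*\le1$, both pairs have $d$-distance at most 5, and (13) improves this bound to $2\rho$. Continuity in $t$ gives (15) for $k+1$.

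*Step 4: symmetric linearization.* Average the Hessian of a mollification of $\phi$ over $z_k+\mathcal B$, and let the mollification radius tend to zero. Integration along chords shows that the limit $M_k$ exists and that, for $h\ne0$,

$$M_kh=\frac{\int\big[\Delta_k(a+\ell h)-\Delta_k(a)\big]}{\int\ell}.$$

Here $[a,a+\ell h]$ ranges over the chords of $\mathcal B$ parallel to $h$, and both integrals are over the projection of $\mathcal B$ onto $h^\perp$. As a limit of averaged Hessians, $M_k$ is symmetric and positive semidefinite.

Let $h\in\mathcal B$. The segments $[0,a+\ell h]$ and $[a,h]$ meet at $(a+\ell h)/(1+\ell)$. Since $\|\Delta_k\|_*\le3$ on $\mathcal B$, (14) applies to their translates by $z_k$ and gives

$$\|\Delta_k(a+\ell h)-\Delta_k(a)-\ell\Delta_k(h)\|_*\le2\rho(1+\ell).$$

The function $\ell$ is nonnegative and concave on a convex set of dimension $m-1$, and its maximum is at least 1. Its average is therefore at least $1/m$. Consequently,

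$$\|M_kh-\Delta_k(h)\|_*\le4m\rho\le0.04\qquad(h\in\mathcal B).\tag{16}$$

On $\partial\mathcal B$, (15) and (16) give $\|M_kh\|_*\ge1.9$ and $\|(M_k-M_0)h\|_*\le0.13$. By homogeneity, for all $h$,

$$\|h\|\le\rho\|M_kh\|_*,\qquad\|(M_k-M_0)h\|_*\le\tfrac12\|M_0h\|_*.\tag{17}$$

The first inequality makes every $M_k$ positive definite. The second shows that $\mu\ge1/2$ whenever $M_kh=\mu M_0h$ with $h\ne0$. By symmetry of the matrices, $M_k\succeq M_0/2$, and hence

$$M_k^{-1}\preceq2M_0^{-1}.\tag{18}$$

*Step 5: growth along most coordinates.* The matrix $M_0$ does not depend on $e$. For a uniformly random sign vector $\varsigma$, (17) gives

$$\operatorname{tr}M_0^{-1}=\mathbb E\langle\varsigma,M_0^{-1}\varsigma\rangle\le\rho m^{2/q}=\rho m/L.$$

So more than $m/2$ indices satisfy $[M_0^{-1}]_{jj}\le2\rho/L$. Call them *good at $y$*, and suppose that $j$ is one.

For $t\in[k,k+1]$ we have $\|\Delta_k(z_t-z_k)\|_*\le1$, whereas $\|\Delta_k\|_*\ge1.95$ on $\partial\mathcal B$. Thus $h=z_{k+1}-z_k$ lies in $\mathcal B$, and $\Delta_k(h)=e$. By (16)–(18),

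$$\langle e,h\rangle\le[M_k^{-1}]_{jj}+4m\rho^2\le5\rho/L.$$

Summing over $k<s$ gives $\langle e,z_s-y\rangle\le1/(8L)$. The convex nonnegative function $D(\cdot,y)$ has gradient $se$ at $z_s$. Therefore, for either sign of $e$,

$$D\Big(y+\frac e{4L},\,y\Big)\ge s\Big\langle e,\ y+\frac e{4L}-z_s\Big\rangle\ge\frac s{8L}.\tag{19}$$

*Step 6: accumulation.* Start at $w$ and make $N=\lceil L^p/2\rceil$ moves of the form $y\mapsto y'=y\pm e_j/(4L)$. Each time, choose an unused index that is good at $y$. This is possible because $N-1<L^p/2\le m/2$. Since $N\le L^p$, all points stay within distance $1/4$ of $w$.

Choose the sign so that $\langle\theta(y)-\theta(w),y'-y\rangle\ge0$. Then $D(y',w)\ge D(y,w)+D(y',y)$. By (19), the final point $z$ satisfies

$$D(z,w)\ge\frac{Ns}{8L}\ge\frac{s\Gamma}{16}\ge\frac{\Gamma}{1280\rho}.\qquad∎$$

Separate convexity gives a stronger conclusion. The next lemma starts from the differential criterion in [6] and holds for the unit ball of any norm.

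**Lemma 8.** If $\phi$ is separately convex, there is a nonnegative quadratic form $Q$ such that

$$\tfrac13Q(x-y)\le D(x,y)\le Q(x-y)\qquad(\|x\|,\|y\|\le1/2).$$

*Proof.* Mollify $\phi$ to obtain a smooth $\phi_r$ on the ball of radius $r\in(1/2,1)$. Its divergence is an average of the functions $D(x-a,y-a)$, so it is convex in $y$.

Fix $h$ and a unit vector $v$, and put $\psi(t)=\langle\nabla^2\phi_r(tv)h,h\rangle$. Differentiate the divergence twice in $y$ along $h$, at $y=tv$ and $x=\pm rv$. This gives

$$\psi(t)-(\pm r-t)\psi'(t)\ge0.$$

Thus $(r-t)\psi(t)$ is nonincreasing and $(r+t)\psi(t)$ is nondecreasing. For $\|y\|\le1/2$ it follows that

$$\frac r{r+1/2}\nabla^2\phi_r(0)\preceq\nabla^2\phi_r(y)\preceq\frac r{r-1/2}\nabla^2\phi_r(0).$$

Integrate along segments and let $r\to1$. The divergences converge, so the lower inequality keeps $\nabla^2\phi_r(0)$ bounded. Any limit point defines $Q$. ∎

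We now prove the main statements.

**Proof of Theorem 1.** By (5) and strong convexity,

$$\beta\langle\tilde g_j(t),y_j(t)-u_t\rangle\le D(u_t,y_j(t))-D(u_t,x_j(t+1))+\Gamma b_j(t)^2.$$

By Lemma 3, $D$ is $2/(p-1)$-Lipschitz in its first argument. Apply Lemma 4 and telescope. With $S=\frac1n\sum_{t,j}\|\tilde g_j(t)\|_*^2$, we get

$$\frac1n\sum_{t,j}\langle\tilde g_j(t),y_j(t)-u_t\rangle\le\frac{2(1+\Xi)}{(p-1)\beta}+C\beta\Gamma\tau^2S.\tag{20}$$

Convexity and the gradient bound give, at time $t$,

$$f^t(x_i)-f^t(u_t)\le\frac1n\sum_j\langle\nabla f_j^t(x_j),y_j-u_t\rangle+G\|x_i-\bar x\|+\frac{3G}n\sum_j\|x_j-\bar x\|.$$

By (1), (9), Lemma 3 and Cauchy–Schwarz, the last two terms sum over $t$ to at most $64G\Gamma\beta\tau\sqrt{TS'}$. Here $S'=\sum_{t,j}\pi_j(t)\|\tilde g_j(t)\|_*^2$, for deterministic weights $\pi_j(t)\ge0$ with $\sum_j\pi_j(t)\le1$.

Each round contributes to $S$, and to $S'$, a variable in $[0,\alpha^2]$ with conditional mean at most $V^2$. Use $e^x\le1+2x$ on $[0,1]$ and Markov's inequality. Each of $S$ and $S'$ is then, with probability at least $1-\delta/3$, at most

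$$2TV^2+\alpha^2\ln(3/\delta)\le3TV^2.$$

Next, consider the martingale differences

$$X_t=\frac1n\sum_j\big\langle\mathbb E[\tilde g_j(t)\mid\mathcal F_t]-\tilde g_j(t),\ y_j(t)-u_t\big\rangle.$$

They satisfy $|X_t|\le4\alpha$ and have conditional variance at most $4V^2$. Applying $e^x\le1+x+x^2$ to $X_t/(4\alpha)$ gives, with probability at least $1-\delta/3$,

$$\sum_tX_t\le TV^2/\alpha+4\alpha\ln(3/\delta).$$

On these three events, (20), Lemma 2 and $G\le V$ yield

$$\mathcal R_i(T)\le C\Big(\frac\Lambda\beta+\beta\Gamma\tau^2TV^2+\frac{TV^2}\alpha+\alpha\Lambda\Big)+2B_\gamma T.$$

Substituting $\alpha$ and $\beta$ proves the theorem. ∎

**Proof of Theorem 2.** Suppose that every $w$ with $\|w\|\le1/8$ admits a $z$ with $\|z\|\le3/4$ and $D(z,w)\ge W>0$. Choose the losses as follows.

- If the state has norm at most $1/8$, run one phase of Lemma 5(i). It lasts at least $W/3$ rounds.
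- Between phases, if the state $y$ has norm above $1/8$, use the comparator $0$ and a common unit gradient with $\langle g,y\rangle=\|y\|$.

After $J=1+\lfloor\Xi/2\rfloor\ge(1+\Xi)/3$ phases, use zero losses and freeze the comparator. Its path length is at most $2(J-1)\le\Xi$. Every earlier round has regret at least $1/8$, so

$$R\ge\tfrac18\min\{T,\ (1+\Xi)W/9\}.\tag{21}$$

If $\rho>1/(100m^2)$, then $R\ge cT/m^2$. Otherwise Lemma 7 allows $W=c\Gamma T/R$, and (21) proves the first assertion.

Now let $\phi$ be separately convex. If $\rho>1/2$, then $R\ge cT$. Otherwise apply Lemmas 6(a) and 8 with $y=0$ and $\|x\|=\rho$. By homogeneity, $Q(x)\ge19\|x\|^2/\rho$ for all $x$. Averaging over sign vectors shows that $Q(e_j)\ge19L/\rho$ for some $j$. Hence

$$D(w+e_j/4,w)\ge L/(3\rho)\qquad(\|w\|\le1/8).$$

Inequality (21) with $W=L/(3\rho)$ proves the second assertion. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 2, since $\Gamma\le L\le m$.

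For the first upper bound, use Theorem 1 with $\tau=V=1$, $B_\gamma=0$ and $\delta=1/2$. The run is deterministic, so the bound holds surely. If $\alpha\ge1$, clipping is inactive. If $\alpha<1$, the trivial bound $2T$ suffices.

For the second, take $\phi=\frac12\|x\|_2^2$, which is separately convex. Since $\|g\|_2\le\sqrt L$ and $\|\cdot\|_2\le\|\cdot\|$, inequality (5) and Jensen's inequality give $\mathcal R^*\le2(1+\Xi)/\beta+2\beta LT$. Optimize over $\beta$. ∎

**Remark 1.** Theorem 2 also holds, with other constants, for nonincreasing steps with $\beta_{\lceil T/2\rceil}\le2\beta_T$. This includes the polynomial steps in [4]. Use zero losses before round $\lceil T/2\rceil$, and multiply later gradients by $\beta_T/\beta_t\in[1/2,1]$. This reproduces the constant-step trajectories. Outside the steering rounds, all per-round regrets used above are nonnegative, so they shrink by at most a factor of 2.

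**Remark 2.** Theorem 2 uses general comparators. If $\Xi\ge2$ and subgradients of nondifferentiable losses are allowed, the comparators can be taken to minimize each $f^t$. Use the target as comparator while steering, and replace every common loss by $\max\{0,\langle g,x-u_t\rangle\}$. The vector $g$ remains a subgradient at the state. The test in Lemma 6(c) already uses a minimizer. We do not claim the lower bound for minimizer comparators together with uniformly smooth losses.

## IV. An Example

The failure of the usual maps can be computed exactly, so we give a calculation in place of a simulation. Take the network of Definition 1 with $m=1$, $p=3/2$, $\phi(x)=\frac23|x|^{3/2}$ and $\beta\le1/\sqrt2$. Then $\theta(x)=\operatorname{sign}(x)\sqrt{|x|}$.

The common loss $-x$ in round 1 moves the state to $\beta^2$. From then on, let

$$f_1^t(x)=x,\qquad f_2^t(x)=(1-\sqrt2)x.$$

The agents move to $0$ and $2\beta^2$, whose average is again $\beta^2$. The global loss is $(1-1/\sqrt2)x$, with minimizer $-1$. Both agents therefore have static regret at least $(1-1/\sqrt2)(T-1)-1$.

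The map $\frac12\|x\|_p^2$ also fails when $p<2$ and $m\ge2$, for every choice of $\beta=\beta(T)$. Suppose that $\rho\to0$ along a sequence of horizons. Lemma 6(a), applied to $100\phi/\beta$ with $y=0$ and $\|x\|=\rho$, gives $\beta\le3\rho\to0$. As $s\downarrow0$,

$$\nabla\phi(e_1/4+se_2)=e_1/4+4^{p-2}s^{p-1}e_2+O(s^p).$$

Choose $s$ with $100\cdot4^{p-2}s^{p-1}=\beta$, and take $y=e_1/4+se_2$ and $h=se_2$. Lemma 6(c) applies, but the norm of its second difference tends to $2-2^{p-1}>0$. This contradiction shows that the worst-case regret is linear in $T$. Our lower bounds concern the averaged state, so they also cover agents that play after averaging, as in [3].

## V. Conclusions

On $\ell_p$ balls, separate convexity limits distributed mirror descent to the Euclidean rate. Dropping it multiplies the exponent of the dimension by $p-1$, and no mirror map does better. The remaining loss comes from averaging decisions, since distributed dual averaging has dimension-free static regret [7]. The sharp dependence on the mixing time, the best rate for short horizons, and the corresponding exponent for other norms remain open.
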